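# The Cost of Asymmetric Feedback in Learning to Price Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller holds $N$ homogeneous data points and posts a price curve on each of $T$ rounds. He sees a buyer's valuation curve only if she buys. Chen, Huh and Kandasamy introduced this problem, obtained $\widetilde O(m^{3/2}\sqrt T)$ adversarial regret for $m$ known buyer types, and proposed dropping the assumption that the curves are known. We drop it, allow arbitrarily many types, and determine the minimax regret against an adaptive adversary. If one data point is worth at most $a\le 1$, the regret is
$$\sqrt T+\min\{\sqrt{NT},\ a^{1/3}T^{2/3}\},$$
up to factors $e^{O(\sqrt{\log T})}$ and $\log^2(NT)$. With full feedback it is $\widetilde\Theta(\sqrt T)$, so not seeing those who decline has a polynomial cost. The lower bound holds under smoothness and diminishing returns, and exponents arbitrarily close to $2/3$ persist with polynomially many known types. Against an oblivious adversary, for $N\ge\sqrt T$, we prove the same rate when $a\le T^{-1/5}$, and a lower bound of $T^{3/5-o(1)}$ for larger $a$.

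## 1 Introduction

A data marketplace learns about demand from its paying customers. A customer who buys runs her task on the platform, which shows what the data is worth to her. A visitor who finds every quantity too expensive leaves no record. Lower prices therefore buy information.

**Model.** Chen, Huh and Kandasamy [11] formalized this trade-off. On each round the seller posts a price for every quantity $n\le N$. A buyer with a non-decreasing valuation curve takes her favorite quantity, if any is acceptable, and reveals her type only in that case. Their seller knows a list of $m$ possible curves, and their adversarial regret bound grows polynomially with $m$. They give no lower bound.

This leaves a basic question. Does asymmetric feedback make a price curve harder to learn, or only harder to analyze? For a single price it costs essentially nothing, since $\widetilde O(\sqrt T)$ regret is attainable with one-sided feedback [7]. We show that price curves behave differently.

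### 1.1 Summary of our contributions

Let $a\in[0,1]$ bound every buyer's value for one data point. The case $a=1$ imposes no restriction. Define
$$\rho=\sqrt T+\min\{\sqrt{NT},\ a^{1/3}T^{2/3}\}.$$

| Feedback | Adversary | Curves | Regret | Reference |
|---|---|---|---|---|
| On purchase | Oblivious | $m$ known | $\widetilde O(m^{3/2}\sqrt T)$ | [11] |
| Full | Adaptive | Unknown | $\widetilde O(\sqrt T)$ | Theorem 3.1 |
| On purchase | Adaptive | Unknown | $\rho$ (tight) | Theorems 3.1, 5.1 |
| On purchase | Adaptive | $\mathrm{poly}(T)$ known | $\Omega(T^{2/3-\zeta})$, any $\zeta>0$ | Corollary 5.2 |
| On purchase | Oblivious, $N\ge\sqrt T$ | Unknown | $\ge\sqrt T+\min\{a^{1/3}T^{2/3},T^{3/5}\}$ | Theorem 6.1 |

*Table 1. Rows 3 and 5 suppress factors $e^{O(\sqrt{\log T})}$ and $\log^2(NT)$.*

**1. The minimax regret against an adaptive adversary.** Our main result is that the regret is at least $\rho\,e^{-O(\sqrt{\log T})}$. For $a=1$ and $N\ge T^{1/3}$, no seller does substantially better than one who learns only by occasionally giving data away. Even with known curves, the polynomial dependence on $m$ cannot be removed against this adversary.

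*Key insights.* We show that buyer populations can make the seller's revenue equal a buyer's utility, with either sign. By inclusion–exclusion, we can then charge him for discounting several parts of the curve at once. This turns pricing into a bandit problem. A random tree ordering chains nearly $N$ such problems together so that one monotone curve solves all of them.

**2. A lower bound against an oblivious adversary.** For the adversary of [11], we obtain the tight rate when $N\ge\sqrt T$ and $a\le T^{-1/5}$. For larger $a$ we prove $T^{3/5-o(1)}$, and a gap to $T^{2/3}$ remains.

*Key insights.* Each bandit arm becomes a collection of small pricing decisions. By moment matching, recognizing the best arm is nearly as hard as learning those decisions.

**3. Matching upper bounds.** To show tightness, we prove that $\widetilde O(\rho)$ regret is attainable with no knowledge of the curves.

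*Key insights.* Revenue is discontinuous in the prices, but it is a derivative of the buyer's utility, which is convex and Lipschitz. We apply chaining to second differences of the utility.

### 1.2 Related work

**Pricing with partial feedback.** Kleinberg and Leighton [15] proved a $T^{2/3}$ rate for one price with accept/reject feedback. Two-option menus recover full-feedback guarantees for a single good [12]. Revelation upon purchase was studied for a single good and stochastic buyers in [13, 17]. The $T^{2/3}$ rate in [13] comes from buyers' uncertainty about their own values, which is absent here. Paid exploration also gives $T^{2/3}$ rates for weakly observable feedback graphs [3]. Those lower bounds choose rewards freely, whereas ours must be generated by buyers.

**Pricing ordered items.** Chawla et al. [9] study the offline problem. The identity relating utility to revenue under scaled prices appears in [10]. Discounting before rounding is standard [5].

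**Online learning tools.** Chaining for discontinuous auction rewards was developed in [7, 14]. Our upper bounds also use minimax duality [1], label-efficient sampling [8], the estimator of [4], and a sampling lemma in the spirit of [2]. Moment matching for the absolute value is due to [6, 16].

## 2 Problem setting, assumptions, and challenges

Let $N,T\ge2$ and $[N]=\{1,\dots,N\}$. A valuation is a non-decreasing $v:[N]\to[0,1]$, and a price curve is a map $p:[N]\to[0,1]$. Set $v(0)=p(0)=0$.

As in [11], the buyer purchases if $v(n)\ge p(n)$ for some $n\in[N]$, and she takes the largest $n$ maximizing $v(n)-p(n)$. Write $r(v,p)$ for her payment and
$$u(v,p)=\max_{0\le n\le N}\big(v(n)-p(n)\big)$$
for her utility. Replacing $p(n)$ by $\min_{n'\ge n}p(n')$ changes no purchase or payment. We therefore restrict to the set $\mathcal P$ of non-decreasing price curves. The *null buyer* is $v\equiv0$.

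**Assumption 1.** Every buyer has $v(1)\le a$, where $a\in[0,1]$ is known.

A seller who sets $p(1)=0$ observes every buyer, and $a$ bounds what this costs him.

Our hard instances also satisfy
$$v(n+1)-v(n)\le 4/N\qquad(1\le n<N).\tag{1}$$
This implies the smoothness and diminishing returns assumptions of [11], both with constant $4$. Imposing (1) at $n=0$ as well corresponds to $a=4/N$.

### 2.1 Learning to price in online settings

**Setup.** On round $t$ the seller posts $p_t$ and a buyer $v_t$ arrives. The seller observes $v_t$ if and only if she purchases. The regret is
$$R_T=\sup_{p\in\mathcal P}\sum_{t=1}^T r(v_t,p)-\sum_{t=1}^T r(v_t,p_t).$$
An *oblivious* adversary fixes all buyers in advance. An *adaptive* adversary may choose $v_t$ using $p_1,\dots,p_{t-1}$, but not $p_t$. Let $\mathcal R^{\rm ob}\le\mathcal R^{\rm ad}$ denote the minimax values of $\mathbb E[R_T]$.

**Challenges.** A lower bound must defeat two cheap ways of exploring. The seller can lower all prices slightly, which reveals everyone who nearly bought. He can also post a curve that is plausibly optimal, which reveals the buyers that matter if it is. Moreover, hiding one good discount among $K$ alternatives, each relevant to a $1/K$ fraction of buyers, gives only $\sqrt T$ regret. We need many such problems, sharing one benchmark curve, whose earlier solutions do not help explore the later ones.

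## 3 Learning to price with unknown valuation curves

**Theorem 3.1.** *We have $\mathcal R^{\rm ad}=O(\rho\log^2(NT))$. If every buyer is observed, regret $O(\sqrt T\log^2(NT))$ is attainable.*

The proof, in Appendix A, uses two results. For a finite measure $\Phi$ on valuations, write $|\Phi|$ for its mass, $\Phi f=\int f\,d\Phi$, and $\mathrm{OPT}(\Phi)=\sup_{p}\Phi\, r(\cdot,p)$.

**Lemma 3.2.** *Let $\phi_1,\dots,\phi_T$ be random measures of mass at most one, adapted to a filtration $(\mathcal F_t)$. Put $\psi_t=\mathbb E[\phi_t\mid\mathcal F_{t-1}]$, $\Phi=\sum_t\phi_t$ and $\Psi=\sum_t\psi_t$. If $|\Psi|\le n$ almost surely, where $1\le n\le T$, then*
$$\mathbb E\,|\mathrm{OPT}(\Phi)-\mathrm{OPT}(\Psi)|=O(\sqrt n\log^2(NT)).$$

**Algorithm 1.** Given a finite $\overline{\mathcal P}\subset\mathcal P$ and $\eta\in(0,1/4]$, start with unit weights. On round $t$:

1. With probability $2\eta$ post the zero curve. Otherwise sample from $\overline{\mathcal P}$ in proportion to the weights.
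2. If $v_t$ purchases, compute the probability $\pi_t$ that she would purchase under step 1. Divide the weight of each $p$ by $1-\eta\,r(v_t,p)/\pi_t$.

**Proposition 3.3.** *For a suitable $\eta$, Algorithm 1 has expected regret at most $7\sqrt{T\log|\overline{\mathcal P}|}$ relative to $\overline{\mathcal P}$, against any adaptive adversary, provided $|\overline{\mathcal P}|\ge2$.*

## 4 A market in which exploration is expensive

Both lower bounds use the market built here. Proofs are in Appendix B.

Call a valuation $w$ *low* if $w\le3/16$. Call $p\in\mathcal P$ *regular* if $p(1)\ge1/8$ and $p(N)=1/4$. Write $\mathrm{rev}(D,p)=\mathbb E_{v\sim D}\,r(v,p)$.

**Lemma 4.1 (Utility as revenue).** *For each low $w$ there are distributions $D_w^+$ and $D_w^-$, each supported on $O(T)$ valuations, such that for all $p\in\mathcal P$,*
$$\mathrm{rev}(D_w^+,p)\le u(w,p),\qquad \mathrm{rev}(D_w^-,p)\le\tfrac14-u(w,p).$$
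*For regular $p$, both hold with equality up to $1/T$.*

**Parameters.** Take powers of two $B\ge4$ and $M\ge2$, and integers $L\ge1$, $d\ge2$, $\ell\ge B$, with $M^d\ge T$. Set
$$K=B^L,\qquad K'=(B/2)^L,\qquad Q=16\ell(2B)^L,\qquad \delta=\frac1{16Q},$$
$$\mu=\frac{\delta}{32\cdot4^dM\log_2K},\qquad \mu'=\min\Big\{\mu,\frac a{64K}\Big\},\qquad q=\frac{8\mu}{\ell}.$$
We require $4Q\le\min\{N,T\}$. Integers in $\{0,\dots,K-1\}$ are written in base $B$, with digits $x_0,\dots,x_{L-1}$.

**Items.** An *item* is a triple $e=(x,i,s)$, consisting of a *block* $x\in\{0,\dots,K-1\}$, an index $i\in[\ell]$ and a *side* $s\in\{-1,1\}$. We call $(x,i)$ a *pair*. Define
$$\mathrm{pos}(e)=16\ell\sum_{j}x_j(2B)^j+4(i-1)+s+1,$$
$$n_e=\lceil N/2\rceil+\lfloor N/(4Q)\rfloor\,\mathrm{pos}(e),\qquad y(e,h)=\tfrac18+\delta\,(\mathrm{pos}(e)+h).$$
The quantities $n_e$ are distinct and lie in $[N/2,3N/4]$. For $0\le h\le2K$ we have $y(e,h)\in[1/8,3/16]$. The *height* of $e$ under $p$ is the real number $z_p(e)$ with $p(n_e)=y(e,z_p(e))$.

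**The hidden order.** For each digit position $j$ and each string of higher digits, draw an independent uniform permutation of $\{0,\dots,B-1\}$. For $0\le k<K$, let $\pi_{k,j}$ be the permutation attached to $(k_{L-1},\dots,k_{j+1})$. Define a bijection $\sigma$ and *candidate sets* $C_k$ by
$$\sigma(k)_j=\pi_{k,j}(k_j),\qquad C_k=\{x:\ \pi_{k,j}^{-1}(x_j)\ge k_j\text{ for all }j\}.$$
The *phases* are the $K'$ integers $k$ whose digits are all below $B/2$. They are played in increasing order, for $\tau=\lfloor T/K'\rfloor$ rounds each. Any remaining rounds have null buyers.

**The benchmark.** Given a preferred side $s^*(x,i)$ for each pair, let $p^*$ assign the heights
$$z_{p^*}(x,i,s)=\sigma^{-1}(x)+\mathbb 1[s\ne s^*(x,i)].$$
Set $p^*(1)=1/8$ and $p^*(N)=1/4$, and interpolate linearly.

**Lemma 4.2.** *For every phase $k$:*

1. *$|C_k|\ge K'$, and $\sigma(k)$ is uniform on $C_k$ given $(C_{k'})_{k'\le k}$.*
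2. *Every $x\in C_k$ has $\sigma^{-1}(x)\ge k$.*

*Moreover, $p^*$ is non-decreasing and regular, with increments at most $1/N$ on $[N]$.*

**Buyers.** Each round of phase $k$ has one of three outcomes.

- With probability $1/2$, the buyer is drawn from a *background* distribution, supplied by Lemma 4.3.
- Each pair $(x,i)$ with $x\in C_k$ is *called* with probability $q$. A random side $s$ is then drawn, giving an item $e=(x,i,s)$. With probability $1/(8y(e,k))$ the buyer is $v(n)=y(e,k)\mathbb 1[n\ge n_e]$, and otherwise she is null.
- With the remaining probability, the buyer is null.

This is well defined because $qK\ell\le1/2$. The two lower bounds differ only in their parameters and in how sides are drawn.

In phase $k$, an item of a candidate block is *open* if its height is at most $k$. A candidate block is *open* if it contains an open item. It is *watched* if it is open or $p(1)=0$. Let $W$ be the number of watched blocks. A call to an unwatched block produces no purchase, so the seller learns nothing about its side.

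**Lemma 4.3.** *There are a constant $c_0$ and a background distribution, depending only on $k$ and $C_k$, with the following properties.*

*(a) Suppose the side of pair $(x,i)$ has mean $\theta_{x,i}$, and put $\|\theta_x\|=\frac1\ell\sum_i|\theta_{x,i}|$. Let $\Theta=\|\theta_x\|$ if $x$ is the only open block, and $\Theta=0$ if the number of open blocks is not one. Every $p\in\mathcal P$ earns in expectation at most*
$$c_0+\frac\mu2(1+\Theta)-\mu'(W-1)_+ .$$

*(b) If $s_i$ denotes the side drawn when $(\sigma(k),i)$ is called, then $p^*$ earns in expectation at least*
$$c_0-\frac1T+\frac\mu2\Big(1+\frac1\ell\sum_i\mathbb E\big[s_i\,s^*(\sigma(k),i)\big]\Big).$$

Thus the seller can watch one block for free, and he pays for each additional block. The buyers above have jumps, which the next lemma removes.

**Lemma 4.4 (Smoothing).** *Let $\tilde v(n)=\max_{n'\ge n}\{v(n')-4(n'-n)/N\}$ for $n\in[N]$. Then $\tilde v$ is a valuation satisfying (1). For every $p\in\mathcal P$ there is $\tilde p\in\mathcal P$ such that, for all $v$:*

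- *$v$ purchases at $\tilde p$ if and only if $\tilde v$ purchases at $p$;*
- *$r(v,\tilde p)\ge r(\tilde v,p)$.*

*If $p$ has increments at most $1/N$ on $[N]$, then $r(\tilde v,p)=r(v,p)$.*

A seller for the smoothed buyers therefore yields a seller for the original buyers who earns at least as much, while $p^*$ earns the same on both. Every buyer in our market has $v(n)\le a$ for $n<N/2$, so $\tilde v(1)\le a$. It suffices to prove lower bounds, against $p^*$, for the original buyers.

## 5 Online learning against an adaptive adversary

**Theorem 5.1.** *There are absolute constants $c,c'>0$ such that, for all $N,T\ge2$ and $a\in[0,1]$,*
$$\mathcal R^{\rm ad}\ge c\,\rho\,e^{-c'\sqrt{\log T}}.$$
*This holds even if all buyers come from a finite list that is known to the seller and satisfies (1).*

**Corollary 5.2.** *For every $\zeta>0$ there is a constant $C$ with the following property. For large $T$, with $a=1$ and $N=\lfloor T^{1/3}\rfloor$, some known list of $m\le T^C$ curves satisfying (1) forces regret $\Omega(T^{2/3-\zeta})$ against an adaptive adversary.*

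In particular, no bound of the form $m^{o(1)}\sqrt T\,\mathrm{polylog}(NT)$ is possible against this adversary.

*Proof outline.* The adversary tilts each side toward the preferred one, and subtracts the seller's posterior mean from the tilt. Every side then looks like a fair coin to the seller, so he never learns which block is $\sigma(k)$. The benchmark keeps its advantage unless that block is watched often. Guaranteeing this requires watching many blocks, which Lemma 4.3 makes expensive. Appendix C gives the proof.

## 6 Online learning against an oblivious adversary

**Theorem 6.1.** *There are absolute constants $c,c'>0$ such that, whenever $N\ge\sqrt T$,*
$$\mathcal R^{\rm ob}\ge c\Big(\sqrt T+\min\{a^{1/3}T^{2/3},\,T^{3/5}\}\Big)e^{-c'\sqrt{\log T}}.$$
*This holds even if all buyers come from a finite list that is known to the seller and satisfies (1).*

For $a\le T^{-1/5}$ this matches Theorem 3.1. The list here may be exponentially long, but at most $T$ distinct curves ever arrive. So, with unknown curves, a polynomial dependence on the number of types present is necessary against an oblivious adversary too.

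*Proof outline.* We take $L=1$, so past phases say nothing about which candidate is next. Each pair has a fixed bias. The biases in $\sigma(k)$ are larger in absolute value on average, but their first $d$ moments match those of the other blocks. The seller cannot recognize $\sigma(k)$ until he has seen some pair more than $d$ times. Appendix D gives the proof.

## 7 Conclusion and Discussion

We determined the minimax regret for pricing data with unknown curves against an adaptive adversary, up to subpolynomial factors. The cost of asymmetric feedback is governed by the value of a free sample. For example, when $a=4/N$ the regret is $\sqrt T+\min\{\sqrt{NT},N^{-1/3}T^{2/3}\}$. It rises to $T^{3/5}$ at $N=T^{1/5}$ and returns to $\sqrt T$ once $N\ge\sqrt T$.

Three questions remain open:

- For an oblivious adversary with $a=1$ and $N\ge\sqrt T$, we only place the exponent in $[3/5,2/3]$.
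- We have no oblivious lower bound beyond $\sqrt T$ for a known list of polynomial size.
- Our hard curves are Lipschitz but not concave, and concavity might permit smaller regret.

**Computational complexity.** The upper bounds are statistical, and we do not claim efficient algorithms. The lower bounds apply to sellers with unlimited computation.

## References

1. J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT 2009.
2. N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. STOC 2021.
3. N. Alon, N. Cesa-Bianchi, O. Dekel, T. Koren. Online learning with feedback graphs: beyond bandits. COLT 2015.
4. J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. JMLR 2010.
5. M.-F. Balcan, A. Blum, J. Hartline, Y. Mansour. Reducing mechanism design to algorithm design via machine learning. JCSS 2008.
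6. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 2011.
7. N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT 2017.
8. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Transactions on Information Theory 2005.
9. S. Chawla, R. Rezvan, Y. Teng, C. Tzamos. Pricing ordered items. STOC 2022.
10. S. Chawla, Y. Teng, C. Tzamos. Buy-many mechanisms are not much better than item pricing. EC 2019.
11. K. Chen, J. S. Huh, K. Kandasamy. Learning to price homogeneous data. NeurIPS 2024.
12. Y. Dai, T. Lin, A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345.
13. W. Guo, N. Haghtalab, K. Kandasamy, E. Vitercik. Leveraging reviews: learning to price with buyer and seller uncertainty. EC 2023.
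14. Y. Han, Z. Zhou, A. Flores, E. Ordentlich, T. Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv:2007.04568.
15. R. Kleinberg, T. Leighton. The value of knowing a demand curve. FOCS 2003.
16. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 1999.
17. H. Zhao, W. Chen. Stochastic one-sided full-information bandit. ECML PKDD 2019.

## A Omitted Details from Section 3

### A.1 Proof of Lemma 3.2

Let $\Lambda=\log(NT)$. If $n\le\Lambda^2$, the expectation is at most $2n\le2\Lambda\sqrt n$. Assume $n>\Lambda^2$.

**Step 1: Lipschitz functions.** Let $g$ take values in $[0,b]$, and let $0<\lambda\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E[e^{\pm\lambda\phi_tg/b}\mid\mathcal F_{t-1}]\le\exp\big((\pm\lambda+\lambda^2)\psi_tg/b\big).$$
By Markov's inequality for the resulting supermartingales, with probability at least $1-2e^{-x}$,
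$$|\Phi g-\Psi g|\le\lambda\Psi g+bx/\lambda.\tag{2}$$

Now let $f(v,p)\in[0,1]$ be $2$-Lipschitz in $p$ for the sup norm. For $k\ge1$, partition $\mathcal P$ by the value of $\lfloor2^kp\rfloor$. These partitions are nested. By monotonicity, the $k$-th has at most $(N+1)^{2^k}$ cells.

Let $f^k(v,p)$ be the infimum of $f(v,\cdot)$ over the cell of $p$, and put $f^0=0$. With $k_0=\lceil\log_2T\rceil$,
$$0\le f^k-f^{k-1}\le4\cdot2^{-k},\qquad0\le f-f^{k_0}\le2/T.$$
Apply (2) to every increment $f^k-f^{k-1}$ with $k\le k_0$, taking $x$ to be a large constant times $2^k\Lambda$. The increments are nonnegative and sum to at most $f$. Hence, with probability at least $1-T^{-2}$, simultaneously for all $p$,
$$|\Phi f-\Psi f|\le\lambda\Psi f+A/\lambda,$$
where $A$ is a constant times $\Lambda^2$. For $\lambda\le1/2$, rearranging gives
$$|\Phi f-\Psi f|\le2\lambda\min\{\Phi f,\Psi f\}+2A/\lambda.\tag{3}$$
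Taking $f\equiv1$ also shows that, with the same probability, both masses are at most $n'=2n+2A=O(n)$.

**Step 2: Smoothed revenue.** The function $s\mapsto u(v,(1-s)p)$ is convex. For $s<1$ its right derivative is $p(n_s)$, where $n_s$ is the quantity bought at $(1-s)p$, or $0$ if there is no purchase. For $0<h\le1$ define
$$\bar r_h(v,p)=\frac{u(v,(1-h)p)-u(v,p)}h=\frac1h\int_0^hp(n_s)\,ds.$$
Then $\bar r_h$ is non-decreasing in $h$ and $r\le\bar r_h\le1$. Since $p(n_s)\le r(v,(1-s)p)+s$, every measure $\Xi$ satisfies
$$\Xi\,\bar r_h(\cdot,p)\le\mathrm{OPT}(\Xi)+h|\Xi|.\tag{4}$$
For $h\le1/2$ put
$$f_h=h(\bar r_{2h}-\bar r_h)=\tfrac12\big[u(v,(1-2h)p)-2u(v,(1-h)p)+u(v,p)\big].$$
Both $f_h$ and $\bar r_1$ take values in $[0,1]$ and are $2$-Lipschitz in $p$.

Let $\epsilon\le1/2$ be the largest power of $1/2$ not exceeding $\sqrt{A/n'}$. Then
$$\bar r_\epsilon=\bar r_1-\sum_{h\in\{\epsilon,2\epsilon,\dots,1/2\}}f_h/h .$$
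Apply (3) to $\bar r_1$ with $\lambda=\epsilon$, and to each $f_h$ with $\lambda=\epsilon/(2h)$. These events and the mass bound all hold with probability $1-O(1/T)$. Their failure contributes $O(1)$ to the expectation.

**Step 3: Comparing optima.** Let $(\Xi,\Xi')$ be $(\Phi,\Psi)$ in either order. Choose $p$ with $\Xi r(\cdot,p)\ge\mathrm{OPT}(\Xi)-\epsilon n'$. By (4) and $\bar r_h\ge r$, we have $\Xi f_h\le3h^2n'$ for every $h\ge\epsilon$. So (3) gives
$$|\Xi f_h-\Xi'f_h|/h\le3\epsilon n'+4A/\epsilon=O(\sqrt{An'}),$$
and the same order of bound holds for $\bar r_1$. There are $O(\Lambda)$ scales. Using (4) once more,
$$\mathrm{OPT}(\Xi')\ge\Xi'\bar r_\epsilon-\epsilon n'\ge\Xi\bar r_\epsilon-O(\Lambda\sqrt{An'})\ge\mathrm{OPT}(\Xi)-O(\Lambda^2\sqrt n).\qquad\blacksquare$$

### A.2 Proof of Proposition 3.3

Let $\omega_t(p)$ be the weights, $\Omega_t$ their sum, and $q_t=\omega_t/\Omega_t$. Put
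$$X_t(p)=\eta\,r(v_t,p)\,\mathbb 1[\text{purchase}]/\pi_t\in[0,1/2].$$
Given the past and $v_t$, its mean is $\eta r(v_t,p)$. A positive payment requires a purchase, so $\sum_pq_t(p)r(v_t,p)^2\le\pi_t/(1-2\eta)\le2\pi_t$. Using $1/(1-x)\le1+x+2x^2$ on $[0,1/2]$,
$$\mathbb E\log\Omega_{T+1}\le\log|\overline{\mathcal P}|+\eta\,\mathbb E\sum_{t,p}q_t(p)r(v_t,p)+4\eta^2T.$$

Since $e^x(1-x)\le1$, for each $p$ the variable $e^{\eta\sum_tr(v_t,p)}/\omega_{T+1}(p)$ has mean at most one. Summing over $p$ and applying Jensen's inequality,
$$\eta\,\mathbb E\max_p\sum_tr(v_t,p)\le\log|\overline{\mathcal P}|+\mathbb E\log\Omega_{T+1}.$$
The zero curve costs at most $2\eta T$. The regret is therefore at most $2\log|\overline{\mathcal P}|/\eta+6\eta T$. Take $\eta=\sqrt{\log|\overline{\mathcal P}|/(3T)}$. If this exceeds $1/4$, the claimed bound exceeds $T$ and is trivial. $\blacksquare$

### A.3 Proof of Theorem 3.1

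**Discretization.** Let $\overline{\mathcal P}$ consist of the curves in $\mathcal P$ whose values are multiples of $T^{-2}$. Given $p$, round $(1-1/T)p$ down to $p'\in\overline{\mathcal P}$. Suppose a buyer takes $n$ at $p$ and $n'$ at $p'$. Adding her two optimality inequalities gives $p(n')-p'(n')\ge p(n)-p'(n)$. Hence $p(n')\ge p(n)-1/T$, and so $r(v,p')\ge r(v,p)-3/T$.

Since $\log|\overline{\mathcal P}|=O(N\log T)$, Proposition 3.3 gives regret $O(\sqrt{NT\log T})$.

**Free samples.** Define $p^\circ(1)=0$ and $p^\circ(n)=(p(n)-a)_+$ for $n\ge2$. Everyone purchases at $p^\circ$. Suppose a buyer pays more than $a$ at $p$. Her chosen quantity is then at least $2$, and its utility rises by $a$ at $p^\circ$. No other quantity $n\ge2$ gains more, and quantity $1$ gives utility at most $a$. Thus $r(v,p^\circ)\ge r(v,p)-a$ for every buyer.

**Duality.** Restrict the seller to the curves $p$ and $p^\circ$ with $p\in\overline{\mathcal P}$. Identify valuations that behave identically on all these curves. The game is now finite. By the minimax theorem, it suffices to bound the regret against each known randomized adaptive adversary.

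Let $Z_t$ be independent Bernoulli($\gamma$) coins. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$ and the buyers on those rounds with $Z_s=1$. The seller chooses $\hat p_t\in\overline{\mathcal P}$ to maximize $\mathbb E[r(v_t,p)\mid\mathcal F_{t-1}]$. He posts $\hat p_t^\circ$ if $Z_t=1$, and $\hat p_t$ otherwise.

Let $\phi_t$ be $Z_t$ times the point mass at $v_t$. Then $\psi_t=\gamma\,\mathrm{Law}(v_t\mid\mathcal F_{t-1})$, so his expected revenue is at least
$$\gamma^{-1}\mathbb E\,\mathrm{OPT}(\Psi)-3-a\gamma T.$$
Apply Lemma 3.2 with $n=\gamma T$ twice. The first application uses $(\mathcal F_t)$. The second uses the filtration generated by $Z_1,\dots,Z_t,v_1,\dots,v_{t+1}$, in which the conditional mean of $\phi_t$ is $\gamma$ times the point mass at $v_t$. Together they give
$$\mathbb E\,\mathrm{OPT}(\Psi)\ge\gamma\,\mathbb E\sup_p\sum_tr(v_t,p)-O(\sqrt{\gamma T}\log^2(NT)).$$
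The regret is thus $O(\sqrt{T/\gamma}\,\log^2(NT)+a\gamma T)$. Taking $\gamma=\min\{1,(a^2T)^{-1/3}\}$ gives $O((\sqrt T+a^{1/3}T^{2/3})\log^2(NT))$. The better of our two bounds is $O(\rho\log^2(NT))$.

With full feedback, take $\gamma=1$ and always post $\hat p_t$. $\blacksquare$

## B Omitted Details from Section 4

### B.1 Proof of Lemma 4.1

The function $\lambda\mapsto u(w,\lambda p)$ is convex, with left derivative $-r(w/\lambda,p)$. So $r(w/\lambda,p)$ is non-increasing in $\lambda$, and
$$\int_{\lambda_0}^{\lambda_1}r(w/\lambda,p)\,d\lambda=u(w,\lambda_0p)-u(w,\lambda_1p).\tag{5}$$

For $D_w^+$, use the buyer $w/\lambda$ with $\lambda$ uniform on $[1,2]$. The revenue is $u(w,p)-u(w,2p)$. The second term is nonnegative, and it vanishes for regular $p$.

For $D_w^-$, let $\bar w$ equal $w$ except that $\bar w(N)=1/4$. Draw $\lambda$ uniformly from $[0,1]$. If $\lambda\ge1/4$, use the buyer $\bar w/\lambda$. Otherwise use the buyer $\frac14\mathbb 1[n=N]$.

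Put $g=(1/4-p(N))_+$. The last buyer pays at most $1/4-g$. Also $u(\bar w,p/4)\le3/16+g/4$ and $u(\bar w,p)\ge u(w,p)$. By (5), the revenue is at most
$$\tfrac3{16}+\tfrac g4-u(w,p)+\tfrac14\big(\tfrac14-g\big)=\tfrac14-u(w,p).$$
For regular $p$, all three estimates are equalities.

Finally, in the buyers $w/\lambda$ and $\bar w/\lambda$, round $\lambda$ up to a multiple of $1/(4T)$. By monotonicity this can only lower the revenue, and by at most $1/(4T)$. $\blacksquare$

### B.2 Proof of Lemma 4.2

We have $|C_k|=\prod_j(B-k_j)\ge K'$. The sets $C_{k'}$ with $k'\le k$ depend on $\pi_{k,j}$ only through its values at $0,\dots,k_j-1$. Given these sets, the digits $\pi_{k,j}(k_j)$ are therefore independent and uniform among the unused values. This proves part 1.

For part 2, let $x=\sigma(k')\in C_k$ with $k'\ne k$. Let $j$ be the highest digit where $k'$ and $k$ differ. Then $\pi_{k',j}=\pi_{k,j}$, so $k'_j=\pi_{k,j}^{-1}(x_j)\ge k_j$. Hence $k'>k$.

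Now consider two distinct items.

- If they lie in one block, their positions differ by at least $2$ and their heights under $p^*$ by at most $1$.
- Otherwise, let $j$ be the highest digit where their blocks differ. Their positions differ by at least $8\ell(2B)^j-4\ell\ge4B^{j+1}$. The preimages of the blocks under $\sigma$ agree above digit $j$, so the heights differ by at most $B^{j+1}$.

In both cases the heights differ by at most half as much as the positions. So $p^*$ increases between consecutive items, with slope at most $\frac32\delta/\lfloor N/(4Q)\rfloor\le3/(4N)$. The two end segments have slopes in $[0,1/N]$, since $n_e\in[N/2,3N/4]$. $\blacksquare$

### B.3 Proof of Lemma 4.3

**Penalties.** For a set $E$ of items and $0\le h\le2K$, let
$$w_{E,h}(n)=\max\{y(e,h):e\in E,\ n_e\le n\},$$
with $\max\emptyset=0$. This valuation is low. For $p\in\mathcal P$,
$$U_h(E):=u(w_{E,h},p)=\delta\Big(h-\min_{e\in E}z_p(e)\Big)_+,$$
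with $U_h(\emptyset)=0$. In particular $U_h(E\cup F)=\max\{U_h(E),U_h(F)\}$.

Given $E_1,\dots,E_c$, draw a uniform subset $I\subseteq[c]$ and let $E=\bigcup_{i\in I}E_i$. Draw a buyer from $D^+_{w_{E,h}}$ if $|I|$ is even, and from $D^-_{w_{E,h}}$ otherwise. Call this distribution $\mathrm{Pen}_h(E_1,\dots,E_c)$. Lemma 4.1 and the identity $\sum_{I\ne\emptyset}(-1)^{|I|}\max_{i\in I}x_i=-\min_ix_i$ show that its revenue is at most
$$\tfrac18-2^{-c}\min_iU_h(E_i),\tag{6}$$
with equality up to $1/T$ for regular $p$.

**Random sets.** Identify the blocks with the field $\mathbb F_K$. For a power of two $g\in[2,K]$, fix $I_g\subset\mathbb F_K$ of size $K/g$. Let $\mathcal S_g$ be the law of $\{x:c_1x+c_2\in I_g\}$, with $c_1,c_2$ independent and uniform.

Blocks belong to this set pairwise independently, each with probability $1/g$. So it meets a fixed set of $t$ blocks with probability at most $t/g$. If $t\ge g$, the second moment method shows that this probability is at least $1/2$.

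**The background.** Identify a set of blocks with the set of its items. Choose uniformly among four distributions.

1. $D_w^-$ for the constant curve $w\equiv a/8$.
2. $\mathrm{Pen}_{k+1}(E_{i,-1},E_{i,1})$, where $i\in[\ell]$ is uniform and $E_{i,s}=\{(x,i,s):x\in C_k\}$.
3. $\mathrm{Pen}_{k+1}(C_k\cap S,\ C_k\setminus S)$, where $S\sim\mathcal S_2$.
4. $\mathrm{Pen}_{k+\lfloor g/M\rfloor}(C_k\cap S_1,\dots,C_k\cap S_d)$, where $g$ is a uniform power of two in $[2,K]$ and the $S_i\sim\mathcal S_g$ are independent.

Each has overall probability $1/8$. Their constant terms add up to $c_0=\frac18(\frac14+\frac38)$.

**Part (a).** Let $J$ be the number of open blocks. Let $Y$ be the fraction of indices $i$ for which both $E_{i,-1}$ and $E_{i,1}$ contain an open item. By Lemma 4.1 and (6), the four components reduce the revenue below $c_0$ by at least the following amounts.

1. $a/64$, if $p(1)=0$.
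2. $\delta Y/32\ge2\mu Y$.
3. $\delta/64$, if $J\ge2$, since $S$ separates two given open blocks with probability $1/2$. This is at least $2\mu J$ when $J<M$.
4. $2\mu J$, if $J\ge M$.

To see the fourth, let $g$ be the largest power of two not exceeding $J$. It is selected with probability $1/\log_2K$. All $d$ sets then meet an open block with probability at least $2^{-d}$. In that event the minimum in (6) is at least $\delta g/M\ge\delta J/(2M)$. The loss is at least
$$\frac18\cdot\frac{4^{-d}}{\log_2K}\cdot\frac{\delta J}{2M}=2\mu J.$$

The background therefore contributes at most
$$c_0-2\mu J\,\mathbb 1[J\ge2]-2\mu Y-\tfrac a{64}\mathbb 1[p(1)=0].$$
A call earns at most $1/8$ in expectation if its item is open, and nothing otherwise. So calls contribute nothing if $J=0$, at most $\frac\mu2(1+\Theta)+\mu Y$ if $J=1$, and at most $\mu J$ if $J\ge2$. Finally, $W=J$ when $p(1)>0$, and always $\mu'W\le a/64$. Adding these bounds proves (a).

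**Part (b).** The curve $p^*$ is regular, and $u(w,p^*)=0$ in the first component. By Lemma 4.2, its open items are exactly the preferred items of $\sigma(k)$. They have height $k$, and every other candidate item has height at least $k+1$. So the minimum in (6) vanishes in the second and third components.

In the fourth, at most $g/M$ candidate blocks contain an item of height below $k+\lfloor g/M\rfloor$. The minimum is nonzero only if all $d$ sets meet these blocks, which has probability at most $M^{-d}\le1/T$.

The background thus contributes at least $c_0-1/T$. A call to $(\sigma(k),i)$ earns exactly $1/8$ in expectation when its side is preferred. This proves (b).

All these buyers satisfy $v(n)\le a$ for $n<N/2$: those of the first component are at most $a/2$ there, and the others vanish there. $\blacksquare$

### B.4 Proof of Lemma 4.4

The recursion $\tilde v(n)=\max\{v(n),\tilde v(n+1)-4/N\}$ shows that $\tilde v$ is non-decreasing and satisfies (1). Define
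$$\tilde p(n')=\min_{1\le n\le n'}\{p(n)+4(n'-n)/N\}.$$
The analogous recursion shows that $\tilde p\in\mathcal P$.

Both $\max_{n\in[N]}(\tilde v-p)(n)$ and $\max_{n'\in[N]}(v-\tilde p)(n')$ equal the maximum of
$$v(n')-4(n'-n)/N-p(n)\qquad\text{over }1\le n\le n'\le N.$$
So the purchase events agree. If $\tilde v$ buys $n$ at $p$, extend $n$ to a joint maximizer $(n,n')$. Then $n'$ is optimal for $v$ at $\tilde p$, and $\tilde p(n')\ge p(n)$. Since ties favor larger quantities, $r(v,\tilde p)\ge r(\tilde v,p)$.

If the increments of $p$ are at most $1/N$, every joint maximizer has $n=n'$. Then $v$ and $\tilde v$ make the same choice at $p$. $\blacksquare$

## C Proofs of Theorem 5.1 and Corollary 5.2

**A baseline.** Let the buyers be independent, equal to $\frac12\mathbb 1[n=N]$ or $\mathbb 1[n=N]$ with equal probability. Any curve earns at most $1/2$ per round in expectation. The better in hindsight of the constant curves $1/2$ and $1$ earns $T/2+\Omega(\sqrt T)$. These buyers have $\tilde v(1)=0$, so Lemma 4.4 gives
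$$\mathcal R^{\rm ob}=\Omega(\sqrt T)\quad\text{for all }N\ge2,\ a\ge0.\tag{7}$$
We may therefore assume that $T$ is large and $a>0$, and ignore additive constants.

**The adversary.** Use the market of Section 4, and set
$$\epsilon=\min\Big\{\frac12,\ \frac{\mu'}\mu,\ \sqrt{\frac{K'}{2q\tau}}\Big\}.$$
For every phase $k$ and pair $(x,i)$, draw an independent uniform sign $\xi_{k,x,i}$. The benchmark uses $s^*(\sigma(k),i)=\xi_{k,\sigma(k),i}$, with arbitrary sides in the other blocks.

Fix a phase and drop $k$ from the notation. The adversary keeps a number $b_{x,i}$ for each pair, initially zero. When $(x,i)$ is called, it draws the side $s$ with mean $\epsilon(\xi_{x,i}-b_{x,i})$. If $x$ turns out to have been watched on that round, it updates
$$b_{x,i}\leftarrow b_{x,i}+\epsilon(1-b_{x,i}^2)s.$$
This rule chooses each buyer using only earlier prices.

**What the seller knows.** Let the history $\mathcal H$ contain the seller's random seed and the candidate sets so far. For each past round, let it also contain the background buyer or called pair, if any, and the side and buyer of a watched call. The seller's observations are determined by $\mathcal H$.

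We claim that, given $\mathcal H$, the signs of the current phase are independent with means $b_{x,i}$, and that $\sigma(k)$ is uniform on $C_k$.

Only a watched call affects the posterior of a sign. Its likelihood is $\frac12(1+s\epsilon(\xi-b))$, which averages to $1/2$ when $\xi$ has mean $b$. By Bayes' rule, the new mean is
$$\mathbb E\big[\xi\,(1+s\epsilon(\xi-b))\big]=b+\epsilon(1-b^2)s.$$
This proves the first assertion by induction, and shows that $|b|\le1$. The law of the history depends on $\sigma$ only through the candidate sets, so the second assertion follows from Lemma 4.2.

Consequently, for a call to any pair,
$$\mathbb E[s\mid\mathcal H]=0,\qquad\mathbb E[s\,\xi\mid\mathcal H]=\epsilon(1-b^2).$$

**Regret in one phase.** Let $\overline W$ be the average of $\mathbb E W_t$ over the phase. By Lemma 4.3(a) with $\theta=0$ and Jensen's inequality, the seller earns at most
$$\tau\big(c_0+\mu/2-\mu'(\overline W-1)_+\big).$$

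Each $b_{x,i}$ is a martingale that moves by at most $\epsilon$, and only on watched calls to $(x,i)$. For each $i$, the expected number of watched calls over all blocks is $q\tau\overline W$. Since $\sigma(k)$ is uniform on at least $K'$ blocks, at every time in the phase
$$\mathbb E\,b_{\sigma(k),i}^2\le\epsilon^2q\tau\overline W/K'\le\overline W/2.$$
By Lemma 4.3(b), the expected gap between $p^*$ and the seller is at least
$$\tau\Big[\frac{\mu\epsilon}2\Big(1-\frac{\overline W}2\Big)+\mu'(\overline W-1)_+-\frac1T\Big]\ge\frac{\mu\epsilon\tau}4-\frac\tau T,$$
where we used $\mu'\ge\mu\epsilon$.

Sum over the phases, using $T/2\le K'\tau\le T$ and $q=8\mu/\ell$. This gives
$$\mathbb E[R_T]\ge\frac1{32}\min\big\{\mu'T,\ K'\sqrt{\mu\ell T}\big\}-1.\tag{8}$$
All buyers come from a finite list determined by the parameters, and the argument allows the seller to know that list.

**Proof of Theorem 5.1.** Let $G=\min\{N,(a^2T)^{1/3}\}$, so that $\rho=\sqrt T+\sqrt{GT}$. Take $d=\lceil\sqrt{\log_2T}\rceil$ and $B=M=\ell=2^d$. Let $L$ be the largest integer with $4Q\le G$. If no $L\ge1$ qualifies, then $G=2^{O(d)}$ and (7) suffices.

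Otherwise $L\le d$ and $G/(8B)<Q\le G/4$. Hence $K$, $K'$ and $1/\mu$ are all within a factor $2^{O(d)}$ of $G$, and $\mu'\ge2^{-O(d)}a/G$. Then (8) gives
$$\mathbb E[R_T]\ge2^{-O(d)}\min\{aT/G,\ \sqrt{GT}\}-1.$$
Since $G^3\le a^2T$, the minimum equals $\sqrt{GT}$. Combining this with (7) proves the theorem. $\blacksquare$

**Proof of Corollary 5.2.** Fix constants $B=\ell$ and $d$. Let $M$ be the smallest power of two with $M^d\ge T$, and let $L$ be largest with $4Q\le N$. Then $\mu'=\mu=\Omega(1/(NM\log T))$ and $K'=\Omega(N4^{-L})$. Also $4^L\le T^{1/\log_2B}$. By (8), the regret is
$$\Omega\big(T^{2/3-1/\log_2B-1/d}/\log T\big),$$
which is $\Omega(T^{2/3-\zeta})$ when $B$ and $d$ are large enough.

It remains to count the types. There are at most $K$ phases and $2^{BL}\le T^B$ possible candidate sets. Given these, a buyer is specified by an item, or by $O(d)$ field elements and $O(1)$ further indices, each with $O(T)$ values. The list therefore has size $T^{O(B+d)}$. $\blacksquare$

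## D Proof of Theorem 6.1

**Parameters.** Let $a_0=\min\{a,T^{-1/5}\}$. Our target is
$$a_0^{1/3}T^{2/3}=\sqrt T\,(a_0^2T)^{1/6}.$$
By (7), we may assume that $T$ is large and $(a_0^2T)^{1/3}\ge2^{16}$.

Take $L=1$, $d=\lceil\sqrt{\log_2T}\rceil$, $M=2^d$ and $\ell=\lceil1/a_0\rceil$. Let $B$ be the largest power of two not exceeding $(a_0^2T)^{1/3}$. Then
$$B\le T^{1/5}\le\ell,\qquad\ell^2B^3\ge T/8,\qquad\ell B\le2(T/a_0)^{1/3}\le2\sqrt{T/B}.$$
So $4Q=128\ell B\le\sqrt T\le N$, as required.

Set $\tau_0=16\tau/B$. Since $\tau\le2T/B$ and $\mu\le1/(512MQ)$,
$$q\tau_0\le\frac{T}{64M\ell^2B^3}\le\frac1M.\tag{9}$$

**Two laws with matching moments.** For $j$ uniform on $\{0,\dots,2d-1\}$, let $\nu_0$ be the law of $\sin(\pi j/d)$ and $\nu_1$ the law of $\sin(\pi(j+\frac12)/d)$. A trigonometric polynomial of degree below $2d$ has the same average on both grids. So the first $d$ moments of $\nu_0$ and $\nu_1$ agree. Summing the sines gives
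$$\beta:=\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|=\frac1d\Big(\csc\frac\pi{2d}-\cot\frac\pi{2d}\Big)=\frac1d\tan\frac\pi{4d}\ge\frac1{2d^2}.$$

**The adversary.** In phase $k$, draw independent biases $\theta_{x,i}$, from $\nu_1$ if $x=\sigma(k)$ and from $\nu_0$ otherwise. Calls to $(x,i)$ receive independent sides with mean $\theta_{x,i}$. The benchmark prefers the side $\mathrm{sign}(\theta_{\sigma(k),i})$, with ties broken arbitrarily. This adversary is oblivious.

By Hoeffding's inequality, except with probability $Be^{-\ell\beta^2/8}\le1/T$,
$$\|\theta_{\sigma(k)}\|\ge\|\theta_x\|+\beta/2\quad\text{for all candidates }x\ne\sigma(k).$$
Apply Lemma 4.3 conditionally on $\sigma$, the biases and the past. The exceptional event costs at most $1/T$ per round in expectation. We obtain
$$\mathbb E[R_T]\ge\mathbb E\sum_t\Gamma_t-2,\qquad\Gamma_t=\frac{\mu\beta}4\mathbb 1[\sigma(k)\text{ is unwatched}]+\mu'(W_t-1)_+,$$
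where the sum runs over the rounds of all phases.

**The special block is rarely watched.** Fix a phase. Condition on the seller's seed, the earlier phases and $C_k$. Then $\sigma(k)$ is uniform on $C_k$. Let $\mathbb P_x$ be the law of the phase given $\sigma(k)=x$. Let $\mathbb P_\varnothing$ be its law when all biases come from $\nu_0$.

Call a round *counted* if the sum of $W_t$ within the phase, up to and including that round, is at most $2\tau$. Let $F_x$ be the event that $x$ is watched in at most $\tau_0$ counted rounds. In every run, at most $2\tau/\tau_0=B/8\le|C_k|/4$ candidates violate $F_x$. Hence
$$\frac1{|C_k|}\sum_{x\in C_k}\mathbb P_\varnothing(F_x)\ge\frac34.$$

To compare $\mathbb P_x$ with $\mathbb P_\varnothing$, give each pair a tape listing the sides of its successive watched calls. Unwatched calls do not affect the seller. The law of the first $d$ entries of a tape depends only on the first $d$ moments of its bias. We can therefore couple the two runs so that they share the background draws, the calls, the coins that decide whether a called buyer is null, all tapes outside block $x$, and the first $d$ entries of each tape in block $x$.

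The runs agree until a tape of block $x$ is read more than $d$ times. By (9), the probability that this happens within the first $\lfloor\tau_0\rfloor$ rounds in which $x$ is watched is at most
$$\ell(q\tau_0)^d\le\ell/T\le1/4.$$
If it does not happen and $F_x$ holds under $\mathbb P_\varnothing$, the two runs post the same curves through the first uncounted round, or through the end of the phase. Then $F_x$ holds in both. So $\mathbb P_x(F_x)\ge\mathbb P_\varnothing(F_x)-1/4$, and $F_{\sigma(k)}$ has probability at least $1/2$.

**Conclusion.** Suppose $F_{\sigma(k)}$ holds. If every round of the phase is counted, then $\sigma(k)$ is unwatched in at least $\tau-\tau_0\ge\tau/2$ rounds. Otherwise $\sum_t(W_t-1)_+\ge\tau$. In either case the phase has $\sum_t\Gamma_t\ge\mu'\beta\tau/8$. Summing over the phases,
$$\mathbb E[R_T]\ge\mu'\beta T/32-2.$$
Since $a\ge1/\ell$, we have $\mu'\ge2^{-O(d)}/(\ell B)$. Also $T/(\ell B)\ge\frac12a_0^{1/3}T^{2/3}$. Therefore
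$$\mathbb E[R_T]\ge2^{-O(d)}a_0^{1/3}T^{2/3}-2.$$
Together with (7) and Lemma 4.4, this proves the theorem. $\blacksquare$
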